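\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\allowdisplaybreaks
\newcommand{\veps}{\varepsilon}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Yh}{\widehat{\mathcal{Y}}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\rh}{\widehat{r}}
\newcommand{\ph}{\widehat{p}}
\newcommand{\qh}{\widehat{q}}
\newcommand{\dhat}{\widehat{d}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cn}[1]{\langle #1\rangle}
\newcommand{\fl}{\operatorname{fl}}

\title{Sharper Residual Gap Bounds and a Convergence Guarantee\\
for Adaptive $s$-step CG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
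The $s$-step conjugate gradient (CG) method carries out $s$ iterations per
global synchronization, at some risk to accuracy. Carson's adaptive $s$-step CG
method chooses its block sizes from a bound on the residual gap that contains the
product $\kappa(A)\kappa(\mathcal Y)$ of the condition numbers of the matrix and
of the $s$-step basis. When high accuracy is requested, this forces short blocks
for as long as the residual is large. Convergence is assumed rather than proved.

We show that, for the same recurrences, the factor $\kappa(A)$ in this product can
be replaced by a constant of the polynomial basis. For suitably scaled bases the
constant is $1$ for monomials and at most $2s^2$ for Chebyshev polynomials. In the
standard model of rounding, the remaining factor $\kappa(\mathcal Y)$ is attained
up to a polynomial in $s$.

We then remove $\kappa(\mathcal Y)$ too, using a variant that costs two more
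matrix-vector products per block and no more synchronizations, and whose rule for
ending a block does not involve the requested accuracy. Let $\veps$ be the unit
round-off, let $L\geq\norm{A}$ be the scale of the basis, and let
$\kappa=L/\lambda_{\min}(A)$. Suppose that $\kappa$ is smaller than
$\veps^{-1/2}$ by a factor polynomial in the dimension, $s$, and
$\log(\kappa/\tau)$. For the two bases above, we prove that the variant reduces
the updated residual by a factor $\tau\le 1/2$ in $O(\sqrt\kappa\log(\kappa/\tau))$
iterations and
$O(1+\sqrt\kappa\log(\kappa/\tau)/\min\{s,\log(1/\veps)\})$ synchronizations in
floating point arithmetic. The bound on its final residual gap does not involve the
conditioning of the bases.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $A\in\mathbb{R}^{n\times n}$ be sparse, symmetric, and positive definite. The
conjugate gradient method~\cite{hs52} solves $Ax=b$ by setting $p_1=r_1=b-Ax_1$
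and repeating
\[
\alpha_i=\frac{r_i^Tr_i}{p_i^TAp_i},\quad x_{i+1}=x_i+\alpha_ip_i,\quad
r_{i+1}=r_i-\alpha_iAp_i,\quad \beta_i=\frac{r_{i+1}^Tr_{i+1}}{r_i^Tr_i},\quad
p_{i+1}=r_{i+1}+\beta_ip_i .
\]
On a parallel machine, each inner product makes all processors wait for one
another. The $s$-step formulation builds a basis matrix $\Y$ for the vectors of
the next $s$ iterations and obtains all of their inner products from $\Y^T\Y$, so
one synchronization serves a whole block of iterations.

The price is paid in rounding errors. Let hats mark computed quantities and let
$\veps$ be the unit round-off. The accuracy that can be reached is limited by the
\emph{residual gap} $\delta_i=b-A\xh_i-\rh_i$. The main result of
Carson~\cite{c17} states that, to first order in $\veps$ and for $\Yh$ of full
rank, a block that follows iteration $m$ satisfies
\begin{equation}\label{old}
\norm{\delta_{m+j+1}-\delta_{m+1}}\le
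c\,\veps\,\kappa(\Yh)\max_{0\le l\le j}\norm{\rh_{m+l+1}}+\veps\norm{A}\norm{x},
\end{equation}
where $c$ is proportional to $\kappa(A)$. To reach an accuracy $\veps^*$, her
adaptive method shortens each block until
\begin{equation}\label{oldrule}
\kappa(\Yh)\le \frac{\veps^*}{c\,\veps\max_l\norm{\rh_{m+l+1}}}.
\end{equation}

Three things are left open by this result. First, the proved value of $c$ is too
large to use. The choice $c=1$ worked in most of the experiments in~\cite{c17},
where a tighter bound is named as future work, and~\cite{c20} remarks that this
choice had no theoretical support. Second, if $\veps^*$ is near the level of
round-off, then~\eqref{oldrule} permits only short blocks until the residual has
become small. Third, a small gap is useful only if $\rh_i$ becomes small. This is
assumed, so no bound on the number of synchronizations follows.

We address all three points. Theorem~\ref{thm:gap} concerns the unmodified
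recurrences. It replaces the factor $\kappa(A)$ in $c$ by a number $\omega$
determined by the basis polynomials and their scaling, and it has the stored
iterate in place of $x$ in the last term of~\eqref{old}. We have $\omega=1$ for
monomials scaled by an upper bound on $\norm A$, and $\omega\le2s^2$ for Chebyshev
polynomials on a nonnegative interval containing the spectrum. For monomials, if
the computed CG coefficients are positive, the maximum in~\eqref{old} can also be
replaced by the last residual norm. No higher order terms are dropped.
Proposition~\ref{prop:sharp} shows that the standard model of rounding does not
allow a lower power of $\kappa(\Yh)$ for these recurrences.

To remove $\kappa(\Yh)$ we therefore modify the method. In exact arithmetic
Algorithm~\ref{alg:new} is still CG, and it still synchronizes once per block.
Theorem~\ref{thm:main}, our main result, assumes a bounded basis of scale
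$L\ge\norm{A}$ and sufficient precision relative to
$\kappa=L/\lambda_{\min}(A)$; see (A1) and (A2) in section~\ref{sec:local}. With
$\Lambda=\ln(16\kappa\norm b^2/{\veps^*}^2)$, it shows that the algorithm stops
after at most $5\sqrt\kappa\,\Lambda$ iterations and returns $\xh$ with
\[
\norm{b-A\xh}\le\veps^*+\big(4K+16(1+\nu)\sqrt\Lambda\big)\,\veps L\norm x .
\]
Here $K$ is the number of blocks and $\nu$ is the usual constant for a
matrix-vector product. The bases may be arbitrarily ill-conditioned, or singular.
The theorem also bounds $K$. If $\kappa$ is sufficiently far below $\veps^{-1/2}$,
the tolerance $\veps^*=\veps\norm b$ can be met with $O(\sqrt\kappa)$
synchronizations (Corollary~\ref{cor}), whereas the Chebyshev bound for classical
CG is of order $\sqrt\kappa\ln(1/\veps)$.

Section~\ref{sec:background} recalls the $s$-step recurrences and
section~\ref{sec:related} reviews earlier work. Section~\ref{sec:gap} derives the
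new gap bound and the modified method, which is analyzed in
section~\ref{sec:analysis}. Section~\ref{sec:example} treats an example in closed
form, and section~\ref{sec:conclusion} lists limitations and open questions.

\section{Background: the variable $s$-step CG method}\label{sec:background}

Fix polynomials $\varphi_0=1,\varphi_1,\ldots$ by a recurrence
\begin{equation}\label{poly}
\varphi_{i+1}(z)=\big(z\varphi_i(z)-\theta_i\varphi_i(z)
-\sigma_{i-1}\varphi_{i-1}(z)\big)/\gamma_i,\qquad \sigma_{-1}=0,\quad\gamma_i\ne0 .
\end{equation}
The \emph{monomial basis} with scale $\gamma>0$ has $\theta_i=\sigma_i=0$ and
$\gamma_i=\gamma$. The \emph{Chebyshev basis} on $[a_0,a_1]$, where
$0\le a_0<a_1$, has $\theta_i=\theta=(a_0+a_1)/2$,
$\gamma_0=\gamma=(a_1-a_0)/2$, and $\gamma_i=\sigma_{i-1}=\gamma/2$ for $i\ge1$.

Consider a block of size $s$ that begins after $m$ iterations. The size may change
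from block to block, and we omit the block index where possible. The basis matrix
is $\Y=[\mathcal P,\mathcal R]$, where
\[
\mathcal P=[\varphi_0(A)p_{m+1},\ldots,\varphi_s(A)p_{m+1}],\qquad
\mathcal R=[\varphi_0(A)r_{m+1},\ldots,\varphi_{s-1}(A)r_{m+1}]
\]
are generated by~\eqref{poly}. Let $\B$ be block diagonal, with one tridiagonal
block for each of $\mathcal P$ and $\mathcal R$. The column for degree $i$ holds
$\sigma_{i-1},\theta_i,\gamma_i$ in the rows for degrees $i-1,i,i+1$, except that
the last column of each block is zero. Call a coordinate vector $v$
\emph{admissible} if it vanishes in the last position of both blocks. For such
$v$ we have $A\Y v=\Y\B v$.

Put $G=\Y^T\Y$ and $x'_1=0$, and let $p'_1$ and $r'_1$ be the unit vectors that
select $p_{m+1}$ and $r_{m+1}$. For $j=1,\ldots,s$ the method computes
\begin{equation}\label{inner}
\begin{gathered}
\alpha_{m+j}=\frac{r_j'^TGr'_j}{p_j'^TG\B p'_j},\qquad q'_j=\alpha_{m+j}p'_j,\qquad
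x'_{j+1}=x'_j+q'_j,\qquad r'_{j+1}=r'_j-\B q'_j,\\
\beta_{m+j}=\frac{r_{j+1}'^TGr'_{j+1}}{r_j'^TGr'_j},\qquad
p'_{j+1}=r'_{j+1}+\beta_{m+j}p'_j .
\end{gathered}
\end{equation}
Counting degrees shows that every $q'_j$ is admissible, with or without rounding.
If the block ends after $j$ steps, the vectors of length $n$ are recovered by
\begin{equation}\label{recover}
x_{m+j+1}=x_{m+1}+\Y x'_{j+1},\qquad r_{m+j+1}=\Y r'_{j+1},\qquad
p_{m+j+1}=\Y p'_{j+1}.
\end{equation}

\section{Related work}\label{sec:related}

\subsection{Choosing the block size and the basis}

The $s$-step CG method goes back to Chronopoulos and Gear~\cite{cg89} and to
earlier work cited in~\cite{c17}. The papers closest to ours are~\cite{c17} and
its sequel~\cite{c20}. Let $N_A$ be the largest number of nonzeros in a row of
$A$. The first version of~\cite{c17} has
$c=6j(7+2N_A+14\norm\B/\norm A)\kappa(A)$. The later form of the constant,
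\cite[eq.~(2.11)]{c20}, is of order at least
\begin{equation}\label{oldc}
s^{3/2}\big(s+N_A\norm{\,|A|\,}/\norm A\big)\,\kappa(A).
\end{equation}
In~\cite{c20} the basis is updated from Ritz values, and $c$ is set to a running
estimate of $\norm A\norm{x-\xh_i}/\norm{\rh_i}$, a ratio that may be as large as
$\kappa(A)$. The rule~\eqref{oldrule} and the assumption of convergence remain.
D'Ambra et al.~\cite{dbct26} study a Chebyshev $s$-step method with inexact Gram
solves, and describe their condition for outer convergence as heuristic.

\subsection{Attainable accuracy}

Greenbaum~\cite{g97} bounded the gap of classical CG by a multiple of $\veps$
times the number of iterations times $\norm A\max_i\norm{\xh_i}$. Carson and
Demmel~\cite{cd14} gave a computable bound on the gap of $s$-step CG in terms of
the coordinate vectors, and used it to trigger residual replacement.
Section~\ref{sec:errors} is a version of their analysis, and our quantity
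$\Sigma_j$ is a simplified form of their running bound. Grouping updates to reduce
the gap is discussed by Sleijpen and van der Vorst~\cite{sv96}. Updating the
residual by an explicit product of $A$ with the solution increment is also a known
device; Aihara, Abe, and Ishiwata~\cite{aai14} use it for IDRstab. We borrow it.
What has to be proved here is that $s$-step CG still converges when it is used.

\subsection{Convergence in finite precision}

Greenbaum~\cite{g89} interpreted finite precision Lanczos and CG recurrences as
exact ones for a larger matrix; Chen~\cite{chen26} gives a recent, simpler
treatment. Bake, Carson, and Ma~\cite{bcm25} bound the errors of classical
preconditioned CG without assuming that the updated residual becomes small. For
$s$-step Lanczos, Paige's local error bounds have been extended with factors that
depend on the basis condition numbers~\cite{cd15,cg21}. We know of no earlier
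bound of order $\sqrt\kappa$ on the iterations or synchronizations of $s$-step CG
in floating point arithmetic.

Our convergence proof perturbs identities of Hestenes and Stiefel~\cite{hs52} for
$\norm{p_i}$ and for the decrease of the error in the $A$-norm and the 2-norm. It
also perturbs the inequality
$\norm{x-x_i}_A^2\le\norm{r_i}^4/(\lambda_{\min}\norm{p_i}^2)$ of Meurant and
Tich\'y~\cite{mt19}. The principle that relations resting only on local
orthogonality survive rounding is taken from Strako\v s and Tich\'y~\cite{st02}.
Karimi and Vavasis~\cite{kv16} obtained the $\sqrt\kappa$ rate in exact arithmetic
without using optimality over the Krylov subspace. We prove all the perturbed
relations that we need.

\section{The residual gap in variable $s$-step CG}\label{sec:gap}

We use the standard model of floating point arithmetic without overflow or
underflow. The error of each operation, including square roots, is at most $\veps$
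times the smaller of the moduli of the exact and the computed result. We use the
resulting bounds for sums and inner products~\cite[Ch.~3]{h02} without comment.
The entries of $A$, $b$, and $\B$ are floating point numbers. Unmarked norms are
2-norms, and $\kappa(\Yh)=\norm{\Yh}\norm{\Yh^+}$. The symbol $O(t)$ stands for a
quantity whose modulus is at most an \emph{absolute} constant times $t$. Put
\[
L=\max\{\norm A,\norm\B_1\},\qquad \nu=N_A\norm{\,|A|\,}/L,
\]
and assume throughout that $(s+N_A)\veps\le1/100$.

\subsection{Rounding errors in one block}\label{sec:errors}

In this subsection $\mathcal P$ and $\mathcal R$ may each have up to $s+1$
columns, and the $\qh'_j$ may be any admissible vectors. Let $w_P$ and $w_R$ be
the largest column norms of the computed $\mathcal P$ and $\mathcal R$. We measure
a coordinate vector $v=(v_P,v_R)$ by the seminorm
\[
\cn v=w_P\norm{v_P}_1+w_R\norm{v_R}_1 .
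\]
Then $\norm{\Yh v}\le\norm{\,|\Yh||v|\,}\le\cn v$ and
$\cn{|\B||v|}\le L\cn v$. Since $\Yh$ has at most $4s$ columns,
\begin{equation}\label{Yv}
\norm{\fl(\Yh v)-\Yh v}\le5s\veps\cn v .
\end{equation}
Consecutive computed columns satisfy
$Ay_i=\gamma_iy_{i+1}+\theta_iy_i+\sigma_{i-1}y_{i-1}$ up to an error of norm at
most $2\nu\veps L\norm{y_i}+4\veps(|\gamma_i|\norm{y_{i+1}}+|\theta_i|\norm{y_i}
+|\sigma_{i-1}|\norm{y_{i-1}})$. Hence, for admissible $v$,
\begin{equation}\label{AY}
\norm{A\Yh v-\Yh\B v}\le(2\nu+4)\veps L\cn v .
\end{equation}
Each row of $\B$ has at most three nonzeros, so
\begin{equation}\label{zeta}
\rh'_{j+1}=\rh'_j-\B\qh'_j+\zeta_j,\qquad
\cn{\zeta_j}\le\veps\cn{\rh'_j}+5\veps L\cn{\qh'_j}.
\end{equation}

All errors in the block will be expressed through
\begin{equation}\label{Sigma}
\Sigma_j=\cn{\rh'_1}+L\sum_{l<j}\cn{\qh'_l}.
\end{equation}
By~\eqref{zeta} and induction, $\cn{\rh'_j}\le(1+5\veps)^{j-1}\Sigma_j\le2\Sigma_j$.
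Together with~\eqref{AY} and~\eqref{zeta} this gives
\begin{equation}\label{step}
\norm{\Yh\rh'_{j+1}-\Yh\rh'_j+A\Yh\qh'_j}\le
2\veps\Sigma_j+(2\nu+9)\veps L\cn{\qh'_j}.
\end{equation}
The vector $\xh'_{j+1}$ is the computed sum of $\qh'_1,\ldots,\qh'_j$. Therefore
the computed increment $\dhat=\fl(\Yh\xh'_{j+1})$ satisfies
\begin{equation}\label{derr}
\Big\|\dhat-\sum_{l\le j}\Yh\qh'_l\Big\|\le8s\veps\sum_{l\le j}\cn{\qh'_l}.
\end{equation}
Summing~\eqref{step}, and using $\Yh\rh'_1=\rh_{m+1}$ and~\eqref{derr}, we obtain
\begin{equation}\label{block}
\norm{\Yh\rh'_{j+1}-(\rh_{m+1}-A\dhat\,)}\le(19s+2\nu)\veps\Sigma_{j+1}.
\end{equation}

\subsection{A bound without the factor $\kappa(A)$}\label{sec:bound}

With the recovery~\eqref{recover} we have
$\xh_{m+j+1}=\fl(\xh_{m+1}+\dhat\,)$ and $\rh_{m+j+1}=\fl(\Yh\rh'_{j+1})$. Thus
\[
\delta_{m+1}-\delta_{m+j+1}=A(\xh_{m+j+1}-\xh_{m+1}-\dhat\,)
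+(\rh_{m+j+1}-\Yh\rh'_{j+1})+(\Yh\rh'_{j+1}-\rh_{m+1}+A\dhat\,),
\]
and~\eqref{Yv} and~\eqref{block} give
\begin{equation}\label{gapSigma}
\norm{\delta_{m+j+1}-\delta_{m+1}}\le
30(s+\nu)\veps\Sigma_{j+1}+\veps\norm A\norm{\xh_{m+j+1}}.
\end{equation}

It remains to bound the steps $\qh'_l$ in terms of residuals. In~\cite{c17} this
is done in $\mathbb R^n$ by inverting $A$, which is the source of $\kappa(A)$. We
stay in coordinates and invert $\B$ instead. Let $\omega\ge1$ be the smallest
number such that $L\norm v_1\le\omega\norm{\B v}_1$ for all admissible $v$. It is
finite because $\gamma_i\neq0$. The weights in $\cn\cdot$ are constant on the
blocks of $\B$, so also $L\cn v\le\omega\cn{\B v}$. For our two bases,
\begin{equation}\label{omega}
\omega=\max\{1,\norm A/\gamma\}\quad\text{(monomial)},\qquad
\omega\le2s^2\max\{1,\norm A/a_1\}\quad\text{(Chebyshev)}.
\end{equation}
In the monomial case, $\B$ is $\gamma$ times a shift and the formula is immediate.
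In the Chebyshev case $\norm\B_1=a_1$. Take one block, with top degree $t\le s$,
and regard $v$ as indexed by $0,\ldots,t-1$. The first $t$ entries of $\B v$ form
the vector $y=(\theta I+\gamma W)v$. Here $W$ has the entries $W_{1,0}=1$ and
$W_{i\pm1,i}=1/2$ for $i\ge1$, with row $t$ omitted. The vector with entries
$\xi_i=t^2-i^2$ satisfies $\xi^TW=\xi^T-(1,\ldots,1)$. Multiplying
$\theta|v|\le|y|+\gamma W|v|$ by $\xi^T$ gives
\[
(\theta-\gamma)\,\xi^T|v|+\gamma\norm v_1\le s^2\norm y_1 .
\]
Since $\xi_i\ge1$ and $\theta\ge\gamma$, the left side is at least
$\theta\norm v_1\ge a_1\norm v_1/2$. This proves~\eqref{omega}. Multiplying by
$(1,\ldots,1)$ instead gives $a_0\norm v_1\le\norm y_1$, so on the interval
$[\lambda_{\min},\lambda_{\max}]$ we also have $\omega\le\kappa(A)$.

Suppose that $\omega\veps\le1/100$. By~\eqref{zeta},
\[
L\cn{\qh'_l}\le\omega\cn{\B\qh'_l}\le
\omega\big((1+\veps)\cn{\rh'_l}+\cn{\rh'_{l+1}}\big)+5\omega\veps L\cn{\qh'_l}.
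\]
Hence $L\cn{\qh'_l}\le3\omega\max\{\cn{\rh'_l},\cn{\rh'_{l+1}}\}$, and
\begin{equation}\label{key}
\Sigma_{j+1}\le4j\omega\max_{1\le l\le j+1}\cn{\rh'_l}.
\end{equation}

More is true for the monomial basis when the computed $\alpha$'s and $\beta$'s of
the block are positive. By induction in~\eqref{inner}, the entries of degree $i$
in $\rh'_l$, $\ph'_l$, and $\qh'_l$ are then zero or have sign $(-1)^i$. Those of
$\B\qh'_l$ have the opposite sign, and rounding does not change signs. The
subtraction $\rh'_l-\B\qh'_l$ therefore involves no cancellation, and
$|\rh'_{l+1}|\ge(1-\veps)^2(|\rh'_l|+|\B\qh'_l|)$. It follows that
\begin{equation}\label{keymon}
\Sigma_{j+1}\le2\omega\cn{\rh'_{j+1}}.
\end{equation}

Finally, if $\Yh$ has full column rank, then
$\cn v\le\norm{\Yh}\norm v_1\le2\sqrt s\,\kappa(\Yh)\norm{\Yh v}$. If also
$20s^{3/2}\veps\kappa(\Yh)\le1$, then~\eqref{Yv} yields
$\cn{\rh'_l}\le4\sqrt s\,\kappa(\Yh)\norm{\rh_{m+l}}$. Substituting these
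estimates into~\eqref{gapSigma} proves our first result.

\begin{theorem}\label{thm:gap}
Let a block \eqref{inner}--\eqref{recover} be computed without breakdown, with
$(s+N_A)\veps\le1/100$ and $\omega\veps\le1/100$. For $1\le j\le s$,
\[
\norm{\delta_{m+j+1}-\delta_{m+1}}\le
120j(s+\nu)\,\omega\,\veps\max_{1\le l\le j+1}\cn{\rh'_l}
+\veps\norm A\norm{\xh_{m+j+1}} .
\]
If $\Yh$ has full column rank and $20s^{3/2}\veps\kappa(\Yh)\le1$, then
\begin{equation}\label{new}
\norm{\delta_{m+j+1}-\delta_{m+1}}\le
480j\sqrt s\,(s+\nu)\,\omega\,\veps\,\kappa(\Yh)\max_{0\le l\le j}\norm{\rh_{m+l+1}}
+\veps\norm A\norm{\xh_{m+j+1}} .
\end{equation}
If, in addition, the basis is monomial and the computed $\alpha$'s and $\beta$'s
of the block are positive, then the first term on the right of~\eqref{new} can be
replaced by $240\sqrt s\,(s+\nu)\,\omega\,\veps\,\kappa(\Yh)\norm{\rh_{m+j+1}}$.
\end{theorem}

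Up to an absolute constant, the coefficient in~\eqref{new} is at
most~\eqref{oldc} with $\omega$ in place of $\kappa(A)$. The test matrices
of~\cite{c17} have $\norm A\le3.8$, so unscaled monomials give $\omega\le3.8$,
while $\kappa(A)$ reaches $5.7\cdot10^7$. The last term of~\eqref{new} comes from
rounding the stored iterate. Writing $x$ there, as in~\eqref{old}, would add
$\veps\kappa(A)\norm{b-A\xh_{m+j+1}}$, a term that is not multiplied by
$\kappa(\Yh)$. The first bound of the theorem needs no rank assumption. It
therefore covers the initial block, where $p_1=r_1$ and $\Yh$ has repeated
columns.

\subsection{A modified adaptive $s$-step CG method}\label{sec:algorithm}

The factor $\kappa(\Yh)$ in~\eqref{new} arises because $x$ and $r$ are recovered
by two separate combinations of the columns of $\Yh$. If we form only the
increment $\dhat$ and set $\rh_{m+j+1}=\fl(\rh_{m+1}-A\dhat\,)$, then
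\begin{equation}\label{explicit}
\norm{\rh_{m+j+1}-\rh_{m+1}+A\dhat\,}\le
\veps\norm{\rh_{m+j+1}}+2\nu\veps L\norm{\dhat\,},
\end{equation}
however inaccurate $\dhat$ may be. The error~\eqref{block} now perturbs the CG
recurrence and no longer enters the gap. It has to be small compared with the
current residual, and not with $\veps^*$. We therefore continue a block as long as
$\Sigma_j\le\Gamma\norm{r_{m+j}}$ for a fixed threshold $\Gamma$.

When this test fails, the residual norm obtained from $G$ may be unreliable and
should not be used to form $\beta$. We postpone that step to the next block,
whose basis is built from $p_m$ and $r_{m+1}$. The result is
Algorithm~\ref{alg:new}. It uses $2s+1$ products with $A$ per block, against
$2s-1$ in section~\ref{sec:background}. Its only global synchronization is the
computation of $G$, whose diagonal supplies $w_P$ and $w_R$. No condition number
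is estimated. We start from $x_1=0$; another initial guess can be handled by
solving for the correction.

\begin{algorithm}[t]
\caption{Adaptive $s$-step CG with an explicit residual update}\label{alg:new}
\begin{algorithmic}[1]
\Require $A$, $b$, maximum block size $s$, basis with $L=\norm\B_1\ge\norm A$,
threshold $\Gamma\ge1$, tolerance $\veps^*$
\State $x_1=0$, $r_1=b$, $p_0=0$, $\rho_0=1$, $m=0$
\For{$k=0,1,\ldots$}
\State $\Y=[\varphi_0(A)p_m,\ldots,\varphi_s(A)p_m,\
\varphi_0(A)r_{m+1},\ldots,\varphi_s(A)r_{m+1}]$, \ $G=\Y^T\Y$
\State $p'_0=[1,0_{1,2s+1}]^T$, \ $r'_1=[0_{1,s+1},1,0_{1,s}]^T$, \ $x'_1=0$, \
$\Sigma_1=\cn{r'_1}$
\For{$j=1,\ldots,s$}
\State $\rho=r_j'^TGr'_j$
\State \textbf{if} $j>1$ and $\Sigma_j^2>\Gamma^2\rho$ \textbf{then} leave the
inner loop\label{ln:test}
\State $\rho_{m+j}=\rho$\label{ln:accept}
\State \textbf{if} $2\rho\le{\veps^*}^2$ \textbf{then return}
$x_{m+1}+\Y x'_j$\label{ln:stop}
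\State $p'_j=r'_j+(\rho_{m+j}/\rho_{m+j-1})p'_{j-1}$
\State $\mu_{m+j}=p_j'^TG(\B p'_j)$, \ $q'_j=(\rho_{m+j}/\mu_{m+j})p'_j$
\State $x'_{j+1}=x'_j+q'_j$, \ $r'_{j+1}=r'_j-\B q'_j$, \
$\Sigma_{j+1}=\Sigma_j+L\cn{q'_j}$, \ $s_k=j$
\EndFor
\State $d=\Y x'_{s_k+1}$, \ $x_{m+s_k+1}=x_{m+1}+d$, \ $r_{m+s_k+1}=r_{m+1}-Ad$
\State $p_{m+s_k}=\Y p'_{s_k}$, \ $m=m+s_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Analysis of the modified method}\label{sec:analysis}

We first write the computation as a perturbed CG recurrence. From it we bound the
number of iterations, the true residual, and the number of blocks. The results are
collected in Theorem~\ref{thm:main}.

\subsection{Assumptions and local errors}\label{sec:local}

Let $0<\veps^*\le\norm b$ and put
\[
\kappa=L/\lambda_{\min}(A),\qquad
\Lambda=\ln\big(16\kappa\norm b^2/{\veps^*}^2\big)>2,\qquad
\chi=s(n+s+s\nu).
\]
We make two assumptions, in which $c_0>0$ is a sufficiently small absolute
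constant.
\begin{itemize}
\item[(A1)] $\norm A\le\norm\B_1$, and in every block $w_P\le2\norm{\ph_m}$ and
$w_R\le2\norm{\rh_{m+1}}$.
\item[(A2)] $\chi\,\Gamma^2\kappa\Lambda^2\veps\le c_0$.
\end{itemize}
Given (A2), assumption (A1) holds for the monomial basis with $\gamma\ge\norm A$.
It also holds for the Chebyshev basis if $[a_0,a_1]$ contains the spectrum and
$a_0\le a_1/2$. Indeed, in both cases $\norm{\varphi_i(A)}\le1$ and
$\gamma_i\ge L/8$. Let $w$ be the largest column norm of $\mathcal P$ or of
$\mathcal R$, and let $y_0$ be its first column. By the estimate
preceding~\eqref{AY}, each new column is formed with an error of at most
$8(2\nu+4)\veps w$. After $t<s$ further steps this error has been multiplied by
$(A/\gamma)^t$ or by $U_t((A-\theta I)/\gamma)$, where $U_t$ is the Chebyshev
polynomial of the second kind. Both have norm at most $s$. Thus
$w\le\norm{y_0}+8s^2(2\nu+4)\veps w$, and so $w\le2\norm{y_0}$.

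To shorten the formulas we take $L=1$ until the statement of the theorem. This is
only a change of units in the analysis: $A$, $\B$, and $\mu_i$ are divided by $L$,
and the solution, the iterates, and their increments are multiplied by $L$. Then
$\norm A\le1$ and $\norm{A^{-1}}=\kappa$.

Call the index $i=m+j$ \emph{accepted} when line~\ref{ln:accept} is reached, and
say that iteration $i$ is \emph{begun} if line~\ref{ln:stop} does not return. From
now on $\rho_i$ and $\mu_i$ are the computed scalars, and
\[
r_i=\Yh\rh'_j,\qquad p_i=\Yh\ph'_j
\]
are exact products, taken in the block in which $i$ is accepted. For $j=1$, the
vector $r_i$ is the stored residual $\rh_{m+1}$. Define also, in exact arithmetic,
\[
S_i=\sum_{l=1}^i\frac1{\rho_l},\qquad \pi_i=\rho_i\sqrt{S_i},\qquad
u_i=\frac{p_i}{\rho_i},\qquad \alpha_i=\frac{\rho_i}{\mu_i},\qquad
h_i=\alpha_i\rho_i,
\]
with $S_0=\pi_0=0$ and $u_0=0$. Without rounding, $\pi_i$ would equal
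$\norm{p_i}$. Note that $\sqrt{\rho_i}\le\pi_i$ and
$(\rho_i/\rho_{i-1})\pi_{i-1}\le\pi_i$. Let $\eta=C_1\chi\Gamma^2\veps$, where
the absolute constant $C_1$ is large enough for the estimates in this subsection.
The constant $c_0$ is chosen after $C_1$.

Bilinear forms computed from the Gram matrix satisfy
\begin{equation}\label{gram}
\fl(v^T\widehat Gv')=(\Yh v)^T(\Yh v')+O((n+s)\veps)\cn v\cn{v'} .
\end{equation}
We keep $\Sigma_j$ for the exact quantity~\eqref{Sigma}. The algorithm evaluates
it from nonnegative terms, and so with relative error $O((n+s)\veps)$. Passing the
test in line~\ref{ln:test} thus implies $\Sigma_j^2\le2\Gamma^2\rho$, and leaving
the loop there implies $\Gamma^2\rho\le2\Sigma_j^2$. For $j=1$, (A1)
and~\eqref{gram} give $\Sigma_1\le3\sqrt{\rho_{m+1}}$. Every accepted index
therefore satisfies
\begin{equation}\label{loca}
\Sigma_j\le3\Gamma\sqrt{\rho_i},\qquad \cn{\rh'_j}\le6\Gamma\sqrt{\rho_i},\qquad
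\big|\norm{r_i}^2-\rho_i\big|\le\eta\rho_i .
\end{equation}

Now suppose that iteration $i$ is begun and that
\begin{equation}\label{H}
\mu_l>0\quad\text{and}\quad\norm{p_l}\le2\pi_l\qquad\text{for }1\le l<i .
\end{equation}
We claim that
\begin{align}
\cn{\ph'_j}&\le10\sqrt s\,\Gamma\pi_i,\label{locp}\\
u_i&=u_{i-1}+r_i/\rho_i+g_i,\qquad\norm{g_i}\le\eta\sqrt{S_i},\label{locb}\\
|\mu_i/\rho_i^2-u_i^TAu_i|&\le\eta S_i,\label{locc}
\end{align}
and that, if $\mu_i>0$ as well,
\begin{equation}\label{locd}
r_{i+1}=r_i-h_iAu_i+f_i,\qquad\norm{f_i}\le\eta(1+\alpha_i)\pi_i .
\end{equation}

We prove~\eqref{locp} by induction over the blocks. Applied to index $m$ and
combined with~\eqref{Yv}, it shows that the stored direction satisfies
$\norm{\ph_m-p_m}=O(s^{3/2}\Gamma\veps)\pi_m\le\pi_m$. So
$\cn{\ph'_0}\le6\pi_m$ by~\eqref{H} and (A1). Both statements are trivial for
$m=0$. The update of $p'$ gives
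$\cn{\ph'_j}/\rho_i\le(1+\veps)^3(\cn{\rh'_j}/\rho_i+\cn{\ph'_{j-1}}/\rho_{i-1})$.
By~\eqref{loca} and the Cauchy--Schwarz inequality,
\[
\frac{\cn{\ph'_j}}{\rho_i}\le
7\Gamma\Big(\sqrt{S_m}+\sum_{l=m+1}^i\rho_l^{-1/2}\Big)
\le7\Gamma\sqrt{(s+1)S_i},
\]
which implies~\eqref{locp}. The rounding error of the same update has seminorm
$O(\sqrt s\,\Gamma\veps)\pi_i$. For $j=1$, the vector $\rho_ig_i$ contains in
addition the term $(\rho_i/\rho_m)(\ph_m-p_m)$, of norm
$O(s^{3/2}\Gamma\veps)\pi_i$. This proves~\eqref{locb}. Next, \eqref{AY}
and~\eqref{gram} give $\mu_i=p_i^TAp_i+O((n+s+\nu)\veps)\cn{\ph'_j}^2$, and
\eqref{locc} follows from~\eqref{locp}.

For~\eqref{locd}, observe that
\begin{equation}\label{qerr}
\cn{\qh'_j-\alpha_i\ph'_j}\le3\veps\alpha_i\cn{\ph'_j},\qquad\text{and so}\qquad
\Sigma_{j+1}=O(\sqrt s\,\Gamma)(1+\alpha_i)\pi_i .
\end{equation}
By~\eqref{step}, the vector $\Yh\rh'_{j+1}-r_i+\alpha_iAp_i$ has norm
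$O((1+\nu)\veps)\Sigma_{j+1}$. If $i+1$ is accepted in the same block, this vector
is $f_i$. Otherwise $r_{i+1}=\fl(\rh_{m+1}-A\dhat\,)$, where
$\norm{\rh_{m+1}}\le\Sigma_{j+1}$ and $\norm{\dhat\,}\le2\Sigma_{j+1}$. Then
\eqref{block} and~\eqref{explicit} give
\begin{equation}\label{handover}
\norm{r_{i+1}-\Yh\rh'_{j+1}}=O((s+\nu)\veps)\Sigma_{j+1}.
\end{equation}
In either case~\eqref{locd} follows from~\eqref{qerr}.

\subsection{Convergence of the updated residual}\label{sec:conv}

Put
\[
z_i=A^{-1}r_i,\qquad E_i=r_i^Tz_i,\qquad \ell_i=h_iS_i,\qquad
\vartheta=\eta\kappa\Lambda .
\]
By (A2) we have $\vartheta\le\vartheta\Lambda\le C_1c_0$, which is as small as we
please. We show by induction that every iteration that is begun satisfies
\begin{equation}\label{inv}
\tfrac12S_i\le\norm{u_i}^2\le2S_i,\qquad \mu_i>0,\qquad\alpha_i\ge\tfrac12,\qquad
E_iS_i\le2\kappa,\qquad E_i-E_{i+1}\ge\tfrac12h_i .
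\end{equation}
Suppose that iteration $i$ is begun and that~\eqref{inv} holds for all $l<i$.
Then~\eqref{H} holds, so the relations of section~\ref{sec:local} are available.
Only~\eqref{inv} is carried through the induction. The finer estimates below are
derived from it anew, so their constants do not grow with $i$.

Since the algorithm has not stopped, $E_i\ge\norm{r_i}^2\ge{\veps^*}^2/4$. Also
$E_1\le\kappa\norm b^2$. Using
$h_l/E_l\le2(1-E_{l+1}/E_l)\le2\ln(E_l/E_{l+1})$ and $E_lS_l\le2\kappa$, we get
\begin{equation}\label{sums}
\sum_{l<i}h_l/E_l\le2\Lambda,\qquad\sum_{l<i}\ell_l\le4\kappa\Lambda .
\end{equation}
Whenever $\alpha_l\ge1/2$, and in particular for $l<i$, we have
\begin{equation}\label{crude}
1\le\rho_lS_l\le2\ell_l,\qquad \norm{f_l}\le3\eta h_l\sqrt{S_l},\qquad
r_l^Tu_l=r_l^Tu_{l-1}+1+O(\eta\ell_l).
\end{equation}
The last relation follows from~\eqref{loca} and~\eqref{locb}. The first
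and~\eqref{sums} show that $i\le1+8\kappa\Lambda$.

\emph{Step 1: the length of $u_i$.} For $l<i$, \eqref{locc}, \eqref{locd},
and~\eqref{crude} give
\[
r_{l+1}^Tu_l=r_l^Tu_l-h_lu_l^TAu_l+f_l^Tu_l=r_l^Tu_{l-1}+O(\eta\ell_l).
\]
As $u_0=0$, summation and~\eqref{sums} yield
\begin{equation}\label{orth}
r_l^Tu_{l-1}=O(\vartheta)\qquad(l\le i).
\end{equation}
By~\eqref{locb},
$\norm{u_l-g_l}^2=\norm{u_{l-1}}^2+(1+O(\vartheta))/\rho_l\le2S_l$ for $l\le i$.
Hence $\norm{u_l}^2=\norm{u_{l-1}}^2+(1+O(\vartheta))/\rho_l+O(\eta S_l)$. Summing
again and using $i\eta=O(\vartheta)$, we find
\begin{equation}\label{ulen}
\norm{u_l}^2=(1+O(\vartheta))S_l\qquad(l\le i).
\end{equation}
This gives the first part of~\eqref{inv}.

\emph{Step 2: the step size.} By~\eqref{ulen} and~\eqref{locc}, the number
$\mu_l/\rho_l^2$ lies between $S_l/(4\kappa)$ and $3S_l$. So $\mu_i>0$, and for
$l\le i$,
\begin{equation}\label{ell}
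\tfrac13\le\ell_l\le4\kappa,\qquad h_lu_l^TAu_l=1+O(\eta\ell_l),\qquad
\norm{Au_l}^2\le u_l^TAu_l\le(1+O(\vartheta))/h_l .
\end{equation}
For $l<i$ we have $\rho_l\le2h_l$, so~\eqref{locd} gives
$\norm{r_{l+1}}\le(\sqrt2+1+O(\vartheta))\sqrt{h_l}$. Therefore
\begin{equation}\label{beta}
\rho_{l+1}\le6h_l\qquad(l<i).
\end{equation}
Let $t_l=p_l^TAu_{l-1}$, so that $t_1=0$. Substituting
$r_l=\rho_l(u_l-u_{l-1}-g_l)$ and using~\eqref{ell}, we obtain
\begin{equation}\label{rAu}
r_l^TAu_l=(1+O(\eta\ell_l))/\alpha_l-t_l\qquad(l\le i).
\end{equation}
Now let $l<i$. By~\eqref{beta},
$\rho_{l+1}^2S_{l+1}/h_l=\rho_{l+1}^2S_l/h_l+\rho_{l+1}/h_l=O(\ell_l)$. Thus
$\rho_{l+1}g_{l+1}^TAu_l=O(\eta\ell_l)$, and~\eqref{locb} gives
\[
t_{l+1}=\rho_{l+1}/h_l+r_{l+1}^TAu_l+O(\eta\ell_l).
\]
Taking the inner product of~\eqref{locd} with $r_{l+1}+r_l$ gives
\[
(r_{l+1}+r_l)^TAu_l=\frac{\norm{r_l}^2-\norm{r_{l+1}}^2+(r_{l+1}+r_l)^Tf_l}{h_l}
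=\frac1{\alpha_l}-\frac{\rho_{l+1}}{h_l}+O(\eta\ell_l).
\]
The last three displays imply $t_{l+1}=t_l+O(\eta\ell_l)$, and so
$t_i=O(\vartheta)$. Applying~\eqref{rAu} with $l=i$, and bounding $r_i^TAu_i$ by
$\norm{r_i}\norm{Au_i}$, we arrive at
\[
(1-O(\vartheta))\,\alpha_i^{-1}\le(1+O(\vartheta))\,\alpha_i^{-1/2}+O(\vartheta).
\]
For small $\vartheta$ this forces $\alpha_i\ge1/2$. In particular \eqref{crude}
holds for $l=i$.

\emph{Step 3: the decrease of $E_l$.} Let $l\le i$ be any index with
$E_lS_l\le2\kappa$. From $z_{l+1}=z_l-h_lu_l+A^{-1}f_l$ we get
\[
E_{l+1}=E_l-2h_lr_l^Tu_l+h_l^2u_l^TAu_l+2f_l^T(z_l-h_lu_l)+f_l^TA^{-1}f_l .
\]
Both $r_l^Tu_l$ and $h_lu_l^TAu_l$ equal $1+O(\vartheta)$, by~\eqref{crude},
\eqref{orth}, and~\eqref{ell}. Moreover
$\sqrt{S_l}\norm{z_l}\le\sqrt{\kappa E_lS_l}\le2\kappa$ and
$\sqrt{S_l}\,h_l\norm{u_l}\le8\kappa$. By the bound on $f_l$ in~\eqref{crude}, the
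last two terms are $O(\eta\kappa)h_l$ and $O(\eta^2\kappa^2)h_l$. Hence
\begin{equation}\label{energy}
E_l-E_{l+1}=(1+O(\vartheta))h_l .
\end{equation}

\emph{Step 4: the product $E_iS_i$.} Let $D_l=u_l^Tz_l-E_lS_l$, so that
$D_1=g_1^Tz_1$. For $l<i$, \eqref{locb} and the recurrence for $z_l$ give the
identity
\[
D_{l+1}=D_l+(E_l-E_{l+1})S_l-h_l\norm{u_l}^2+u_l^TA^{-1}f_l+g_{l+1}^Tz_{l+1}.
\]
By~\eqref{ulen} and~\eqref{energy},
$(E_l-E_{l+1})S_l-h_l\norm{u_l}^2=O(\vartheta\ell_l)$. For $l<i$ we also have
$u_l^TA^{-1}f_l=O(\eta\kappa\ell_l)$ and
$|g_l^Tz_l|\le2\eta\kappa=O(\vartheta\ell_l)$. Therefore
\begin{equation}\label{D}
D_i=g_i^Tz_i+O(\vartheta)\sum_{l<i}\ell_l .
\end{equation}
With~\eqref{sums} and $\norm{z_i}^2\le\kappa E_i$, this yields
\[
E_iS_i=(u_i-g_i)^Tz_i+O(\vartheta\Lambda)\kappa
\le(1+O(\vartheta))\sqrt{\kappa E_iS_i}+O(\vartheta\Lambda)\kappa .
\]
Since $\vartheta\Lambda$ is small, $E_iS_i\le2\kappa$. Step~3 now applies with
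$l=i$ and gives the last part of~\eqref{inv}. This completes the induction. It
also follows that $|g_i^Tz_i|=O(\vartheta\ell_i)$, so~\eqref{D} becomes
$D_i=O(\vartheta)\sum_{l\le i}\ell_l$.

There is thus no breakdown. Every block either returns or performs an iteration,
and $i\le1+8\kappa\Lambda$. So the algorithm returns after some number $N\ge1$ of
iterations, on accepting the index $N+1$. Since $h_N\le2E_N$, \eqref{sums} gives
\begin{equation}\label{sumsN}
\sum_{i\le N}h_i/E_i\le3\Lambda,\qquad\sum_{i\le N}\ell_i\le6\kappa\Lambda .
\end{equation}
We have $S_N\le2\kappa/E_N\le8\kappa/{\veps^*}^2$ and $S_1\ge1/(2\norm b^2)$, so
\[
\sum_{i\le N}\frac1{\rho_iS_i}=\sum_{i\le N}\frac{S_i-S_{i-1}}{S_i}
\le1+\ln\frac{S_N}{S_1}\le\frac32\Lambda .
\]
Write $\alpha_i=(E_iS_i)\,(h_i/E_i)\,(\rho_iS_i)^{-1}$. The Cauchy--Schwarz
inequality and $\alpha_i\ge1/2$ then give
\begin{equation}\label{rate}
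\sum_{i\le N}\sqrt{\alpha_i}\le3\sqrt\kappa\,\Lambda,\qquad
N\le5\sqrt\kappa\,\Lambda .
\end{equation}

\subsection{The true residual}\label{sec:acc}

To use~\eqref{explicit}, we need bounds on the increments and on the iterates.
Note that $z_1=x$. Put $X=\max_{l\le N+1}\norm{z_l}$ and
$Q_i=\sum_{l\le i}\ell_lE_l$. By the Cauchy--Schwarz inequality, \eqref{sumsN},
and~\eqref{crude},
\begin{equation}\label{pathQ}
\sum_{l\le i}h_l\sqrt{S_l}\le\sqrt{3\Lambda Q_i},\qquad
\sum_{l\le i}\norm{A^{-1}f_l}=O(\vartheta)\sqrt{Q_i}.
\end{equation}
Since $E_{l+1}\ge0$, \eqref{energy} and~\eqref{ulen} give
$h_l^2\norm{u_l}^2\le\frac54\ell_lE_l$. Using $u_l^Tz_l=E_lS_l+D_l$, we find
\[
\norm{z_{l+1}}^2\le\norm{z_l-h_lu_l}^2+2X\norm{A^{-1}f_l}
\le\norm{z_l}^2-\tfrac34\ell_lE_l+2h_l|D_l|+2X\norm{A^{-1}f_l}.
\]
By~\eqref{inv}, $\sum_{l=t}^ih_l\le2E_t$. Exchanging the order of summation in the
bound on $D_l$ therefore gives $\sum_{l\le i}h_l|D_l|=O(\vartheta)Q_i$. Hence, for
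every $i\le N$,
\[
\norm{z_{i+1}}^2+\tfrac12Q_i\le\norm x^2+O(\vartheta)X\sqrt{Q_i}
\le\norm x^2+\tfrac14Q_i+O(\vartheta^2)X^2 .
\]
It follows that $X^2\le2\norm x^2$ and $Q_N\le8\norm x^2$. Now
$\alpha_l\pi_l=h_l\sqrt{S_l}$ and
$\sum_{l\le i}\alpha_lp_l=z_1-z_{i+1}+\sum_{l\le i}A^{-1}f_l$, so~\eqref{pathQ}
gives
\begin{equation}\label{path}
\sum_{l\le N}\alpha_l\pi_l\le5\sqrt\Lambda\norm x,\qquad
\Big\|\sum_{l\le i}\alpha_lp_l\Big\|\le3\norm x\quad(i\le N).
\end{equation}

Let $K$ be the number of blocks, and let $\dhat_k$ be the computed increment of
block $k$, including the one formed in line~\ref{ln:stop}. By~\eqref{derr},
\eqref{locp}, and~\eqref{qerr}, $\dhat_k$ differs from $\sum\alpha_lp_l$ by at
most $\eta\sum\alpha_l\pi_l$, where both sums run over the iterations of the
block. By~\eqref{path}, $\sum_k\norm{\dhat_k}\le8\sqrt\Lambda\norm x$, and every
partial sum of the $\dhat_k$ has norm at most $\frac72\norm x$. For $l\le N$ we
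have $\norm{r_l}\le\frac32\pi_l\le3\alpha_l\pi_l$, while
$\norm{r_{N+1}}\le\veps^*\le\norm b\le\norm x$. So
$\sum_{l\le N+1}\norm{r_l}\le16\sqrt\Lambda\norm x$.

In the last block, \eqref{block}, \eqref{loca}, and the stopping test give
\[
\norm{\rh_{m+1}-A\dhat_{K-1}}\le(1+2\eta)\sqrt{\rho_{N+1}}\le\veps^*.
\]
Adding~\eqref{explicit} over the other blocks, we see that the exact sum
$\bar x=\sum_k\dhat_k$ satisfies
\begin{equation}\label{xbar}
\norm{b-A\bar x}\le\veps^*+16(1+\nu)\sqrt\Lambda\,\veps\norm x .
\end{equation}
The returned vector $\xh$ is the computed sum of the $\dhat_k$. Each of the $K$
additions errs by at most $\veps$ times the norm of its result, and
$K\veps\le(N+1)\veps\le1/8$. The computed partial sums therefore have norm at most
$4\norm x$, and
\begin{equation}\label{xsum}
\norm{\xh-\bar x}\le4K\veps\norm x .
\end{equation}

\subsection{The number of synchronizations}\label{sec:sync}

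Set aside the block containing iteration $N$ and the block that returns; these may
coincide. At most $N/s$ of the others have $s_k=s$. Call the rest \emph{cut}. A cut
block performs $j\ge1$ iterations, with $m+j<N$, and then leaves the inner loop at
line~\ref{ln:test}. We show that each cut uses up a definite share of sums that
have already been bounded.

The discarded value $\rho$ satisfies $\Gamma^2\rho\le2\Sigma_{j+1}^2$. By
\eqref{gram}, $\norm{\Yh\rh'_{j+1}}^2\le3\Sigma_{j+1}^2/\Gamma^2$. Then
\eqref{handover} gives $\norm{r_{m+j+1}}\le2\Sigma_{j+1}/\Gamma$, and
\eqref{loca} gives
\begin{equation}\label{cut}
\Gamma^2\rho_{m+j+1}\le8\Sigma_{j+1}^2 .
\end{equation}
To bound $\Sigma_{j+1}$, let
$M_t=\max\{\Sigma_t,(\rho_{m+t}/\rho_{m+t-1})\cn{\ph'_{t-1}}\}$ for
$1\le t\le j+1$. The bounds on $\Sigma_1$ and $\cn{\ph'_0}$ in
section~\ref{sec:local} give $M_1\le6\pi_{m+1}$. Since
$\cn{\rh'_t}\le2\Sigma_t$, we have $\cn{\ph'_t}\le4M_t$ and
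$\Sigma_{t+1}\le(1+5\alpha_{m+t})M_t\le7\alpha_{m+t}M_t$. By~\eqref{beta},
$\rho_{i+1}/\rho_i\le6\alpha_i$ for $i<N$. Hence $M_{t+1}\le24\alpha_{m+t}M_t$.
Inserting this and $\pi_{m+1}^2\le2\ell_{m+1}\rho_{m+1}$ into~\eqref{cut} yields
\[
\Gamma^2\le576\,\ell_{m+1}\prod_{i=m+1}^{m+j}F_i,\qquad
F_i=(24\alpha_i)^2\frac{\rho_i}{\rho_{i+1}} .
\]
Divide by $\sqrt\kappa$, take logarithms, and use $\ln t\le t$, to get
\[
\ln\frac{\Gamma^2}{\sqrt\kappa}\le\frac{576\,\ell_{m+1}}{\sqrt\kappa}
+\sum_{i=m+1}^{m+j}\ln F_i .
\]
We add these inequalities over the cut blocks. By~\eqref{sumsN}, the first terms on
the right total $O(\sqrt\kappa\Lambda)$. For all $i<N$ we have
$F_i\ge96\alpha_i\ge1$, so the second terms total at most
\[
\sum_{i<N}\ln F_i=4\sum_{i<N}\ln\sqrt{24\alpha_i}+\ln\frac{\rho_1}{\rho_N}
\le20\sum_{i<N}\sqrt{\alpha_i}+\Lambda=O(\sqrt\kappa\,\Lambda),
\]
by~\eqref{rate}. If $\Gamma^2>\sqrt\kappa$, the number of cut blocks is therefore
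$O(\sqrt\kappa\Lambda/\ln(\Gamma^2/\sqrt\kappa))$. Combining this with
\eqref{rate}, \eqref{xbar}, and~\eqref{xsum}, and restoring $L$, we have proved the
following.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,C>0$ with the following property. Let $A$ be
symmetric positive definite, let $0<\veps^*\le\norm b$ and $\Gamma\ge1$, and
suppose that
\[
s(n+s+s\nu)\,\Gamma^2\kappa\Lambda^2\veps\le c_0 .
\]
Let the basis be monomial with $\gamma\ge\norm A$, or Chebyshev on an interval
$[a_0,a_1]$ that contains the spectrum and has $0\le a_0\le a_1/2$, or any other
basis~\eqref{poly} satisfying {\rm(A1)}. Then Algorithm~\ref{alg:new}, run in
floating point arithmetic without overflow or underflow, does not break down. It
stops after $N\le5\sqrt\kappa\,\Lambda$ iterations and $K\le N+1$ global
synchronizations, and returns $\xh$ with
\begin{equation}\label{final}
\norm{b-A\xh}\le\veps^*+\big(4K+16(1+\nu)\sqrt\Lambda\big)\,\veps L\norm x .
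\end{equation}
If $\Gamma^2>\sqrt\kappa$, then
\[
K\le2+\frac Ns+\frac{C\sqrt\kappa\,\Lambda}{\ln(\Gamma^2/\sqrt\kappa)} .
\]
\end{theorem}

The threshold can be chosen without knowing $\kappa$. For $\Gamma=\veps^{-1/4}$,
assumption (A2) implies $\kappa\le\veps^{-1/2}$, so that
$\ln(\Gamma^2/\sqrt\kappa)\ge\frac14\ln(1/\veps)$. If also
$\veps^*=\veps\norm b$, then $\Lambda=O(\ln(1/\veps))$. This gives the following
corollary.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, let $\Gamma=\veps^{-1/4}$, so that the
precision condition reads $s(n+s+s\nu)\kappa\Lambda^2\le c_0\veps^{-1/2}$. Then
\[
K=O\Big(1+\frac{\sqrt\kappa\,\Lambda}{\min\{s,\ln(1/\veps)\}}\Big).
\]
In particular, if the condition holds with $\veps^*=\veps\norm b$ and
$s=\lceil\ln(1/\veps)\rceil$, then $K=O(\sqrt\kappa)$ and
$\norm{b-A\xh}=O\big(\sqrt\kappa+(1+\nu)\sqrt{\ln(1/\veps)}\big)\,\veps L\norm x$.
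\end{corollary}

The block size enters~\eqref{final} only through $K$, so under (A1) and (A2) longer
blocks improve the accuracy bound. The term $4K$ comes entirely from adding up the
increments. If that one sum is accumulated with unit round-off $\veps^2$ and
rounded at the end, the argument for~\eqref{xsum} replaces $4K$ by $5$.

\section{An example}\label{sec:example}

We now show that the factor $\kappa(\Yh)$ in Theorem~\ref{thm:gap} is needed for
the recovery~\eqref{recover}. Let $n=2s+2$, and let $A$ be tridiagonal with
diagonal $(1,2,\ldots,2)$ and off-diagonal entries $-1$. Then $A=HH^T$, where $H$
is unit lower bidiagonal with subdiagonal $-1$. So $A$ is positive definite,
$\norm A\le4$, and $\kappa(A)=O(s^2)$. Let $e_i$ denote the $i$th unit vector, and
take $b=e_1$ and $x_1=0$. By induction, exact CG gives, for $i<n$,
\[
r_i=e_i,\qquad p_i=e_1+\cdots+e_i,\qquad Ap_i=e_i-e_{i+1},\qquad
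\alpha_i=\beta_i=1 .
\]
The solution and all iterates have norm $O(s^{3/2})$. Consider a block of size $s$
with $m=s$, in the monomial basis with $\gamma=4$. Write $Z=A/4$ and
$\lambda=3+2\sqrt2$.

The $2s+1$ columns of $\Y$ lie in the span of $e_1,\ldots,e_{2s+1}$. The first has
norm $\sqrt{s+1}$ and the others have norm at most $1$. Conversely,
$e_{s+1}=r_{s+1}$ and $e_{s+2}=r_{s+1}-4Zp_{s+1}$. The relation
$e_{l+1}+e_{l-1}=2(I-2Z)e_l$ gives, for $1\le t\le s-1$,
\begin{align*}
e_{s+2+t}&=U_t(I-2Z)e_{s+2}-U_{t-1}(I-2Z)e_{s+1},\\
e_{s+1-t}&=U_t(I-2Z)e_{s+1}-U_{t-1}(I-2Z)e_{s+2}.
\end{align*}
The roots of $U_t(1-2z)$ are positive, so the moduli of its coefficients add up to
$U_t(3)=O(\lambda^t)$. Both vectors therefore have coordinates of 1-norm
$O(\lambda^t)$ in $\Y$. Together with $e_1=p_{s+1}-e_2-\cdots-e_{s+1}$, this shows
that $\Y$ has full rank and $\norm{\Y^+}=O(\lambda^s)$. Thus
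$\kappa(\Y)=O(\sqrt s\,\lambda^s)$.

As in the proof of~\eqref{keymon}, there is no cancellation in the coordinate
updates. So $\norm{r'_{j+1}}_1=\norm{r'_j}_1+4\norm{p'_j}_1$ and
$\norm{p'_{j+1}}_1=\norm{r'_j}_1+5\norm{p'_j}_1$. The positive matrix of this
recurrence has largest eigenvalue $\lambda$. Hence
$\norm{r'_{s+1}}_1\ge c_1\lambda^s$ for an absolute constant $c_1>0$, and
$\kappa(\Y)\ge\norm{\Y}\norm{r'_{s+1}}\ge c_1\lambda^s/2$.

Entry $s+1$ of $Z^ir_{s+1}$ is $4^{-i}\binom{2i}i\ge1/(2i+1)$. Entry $s+1$ of
$Z^ip_{s+1}$ is $1$ for $i=0$ and $\frac12\,4^{-i}\binom{2i}i$ for $i\ge1$. So one
of the $2s+1$ products that make up entry $s+1$ of $\Y r'_{s+1}$ has modulus at
least $c_1\lambda^s/(18s^2)$. Multiply this one product by $1+\veps$ and perform
every other operation exactly. Then $\delta_{s+1}=0$ and
$\norm{\delta_{2s+1}}\ge c_1\veps\lambda^s/(18s^2)$. We have proved the following.

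\begin{proposition}\label{prop:sharp}
There is an absolute constant $c_2>0$ with the following property. For every $s$
and all sufficiently small $\veps$, there are rounding errors allowed by the
standard model for which the block \eqref{inner}--\eqref{recover} above has
$\kappa(\Yh)\ge c_2(3+2\sqrt2)^s$, residual norms at most $2$, and
\[
\norm{\delta_{m+s+1}-\delta_{m+1}}\ge c_2\,s^{-5/2}\,\veps\,\kappa(\Yh).
\]
\end{proposition}

Here $n$, $\kappa(A)$, and $\norm A\norm x$ grow only polynomially with $s$. No
analysis of \eqref{inner}--\eqref{recover} based on the standard model can
therefore lower the exponent of $\kappa(\Yh)$ in~\eqref{new}, even at the cost of
factors polynomial in these quantities. This is a statement about the model, and
not about a particular rounding mode.

The example also separates the two rules for choosing the block size. For any
$c\ge1$, the rule~\eqref{oldrule} admits this block only if
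$\lambda^s=O(\veps^*/\veps)$. If $\veps^*$ is a fixed multiple of $\veps$, higher
precision does not lengthen the block. For Algorithm~\ref{alg:new} in exact
arithmetic, the same recurrence for the 1-norms gives
$\Sigma_j=O(\sqrt n\,\lambda^j)$. While the residual norm is $1$, the test in
line~\ref{ln:test} thus cannot end a block before $\sqrt n\,\lambda^j$ is of order
$\Gamma$, whatever the value of $\veps^*$.

\section{Conclusions and future work}\label{sec:conclusion}

The two condition numbers in~\eqref{old} have different origins. For monomial and
Chebyshev bases of suitable scale, the factor $\kappa(A)$ comes from the analysis,
and it disappears when $\B$ is inverted in place of $A$. The factor $\kappa(\Yh)$
comes from the way the residual is recovered, and it disappears when that step is
changed. The errors of the basis then affect the convergence, and under (A1) and
(A2) a test that is independent of the requested accuracy preserves the
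$\sqrt\kappa$ rate.

Several limitations remain. Assumption (A2) is a worst-case sufficient condition
whose constant we have not optimized, and it is restrictive for large problems in
double precision. We have not run numerical experiments, so the best practical
value of $\Gamma$ is not known. Theorem~\ref{thm:main} matches the order of the
Chebyshev bound, but it does not say that Algorithm~\ref{alg:new} keeps pace with
classical CG on every spectrum. Combining the relations of
section~\ref{sec:local} with a backward analysis such as~\cite{g89,chen26} may
lead to a result of that kind. Preconditioning is also left for future work.

\begin{thebibliography}{99}
\bibitem{aai14} K.~Aihara, K.~Abe, and E.~Ishiwata, \emph{A variant of IDRstab
with reliable update strategies for solving sparse linear systems}, J. Comput.
Appl. Math., 259 (2014), pp.~244--258.

\bibitem{bcm25} T.~Bake, E.~Carson, and Y.~Ma, \emph{Forward and backward error
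bounds for a mixed precision preconditioned conjugate gradient algorithm},
arXiv:2510.11379, 2025.

\bibitem{c17} E.~Carson, \emph{The adaptive $s$-step conjugate gradient method},
arXiv:1701.03989, 2017; SIAM J. Matrix Anal. Appl., 39 (2018), pp.~1318--1338.

\bibitem{c20} E.~Carson, \emph{An adaptive $s$-step conjugate gradient algorithm
with dynamic basis updating}, Appl. Math., 65 (2020), pp.~123--151;
arXiv:1908.04081.

\bibitem{cd14} E.~Carson and J.~Demmel, \emph{A residual replacement strategy for
improving the maximum attainable accuracy of $s$-step Krylov subspace methods},
SIAM J. Matrix Anal. Appl., 35 (2014), pp.~22--43.

\bibitem{cd15} E.~Carson and J.~Demmel, \emph{Accuracy of the $s$-step Lanczos
method for the symmetric eigenproblem in finite precision}, SIAM J. Matrix Anal.
Appl., 36 (2015), pp.~793--819.

\bibitem{cg21} E.~Carson and T.~Gergelits, \emph{Mixed precision $s$-step Lanczos
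and conjugate gradient algorithms}, arXiv:2103.09210, 2021.

\bibitem{chen26} T.~Chen, \emph{A simple stability analysis of the Lanczos
algorithm in finite precision arithmetic}, arXiv:2608.21268, 2026.

\bibitem{cg89} A.~T. Chronopoulos and C.~W. Gear, \emph{$s$-step iterative methods
for symmetric linear systems}, J. Comput. Appl. Math., 25 (1989), pp.~153--168.

\bibitem{dbct26} P.~D'Ambra, M.~Bernaschi, M.~G. Carrozzo, and S.~Thomas,
\emph{Scalable $s$-step preconditioned conjugate gradient with Chebyshev basis and
Gauss--Seidel Gram solve}, arXiv:2603.09790, 2026.

\bibitem{g89} A.~Greenbaum, \emph{Behavior of slightly perturbed Lanczos and
conjugate-gradient recurrences}, Linear Algebra Appl., 113 (1989), pp.~7--63.

\bibitem{g97} A.~Greenbaum, \emph{Estimating the attainable accuracy of
recursively computed residual methods}, SIAM J. Matrix Anal. Appl., 18 (1997),
pp.~535--551.

\bibitem{hs52} M.~R. Hestenes and E.~Stiefel, \emph{Methods of conjugate gradients
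for solving linear systems}, J. Res. Nat. Bur. Standards, 49 (1952),
pp.~409--436.

\bibitem{h02} N.~J. Higham, \emph{Accuracy and Stability of Numerical Algorithms},
2nd ed., SIAM, Philadelphia, 2002.

\bibitem{kv16} S.~Karimi and S.~A. Vavasis, \emph{A unified convergence bound for
conjugate gradient and accelerated gradient}, arXiv:1605.00320, 2016.

\bibitem{mt19} G.~Meurant and P.~Tich\'y, \emph{Approximating the extreme Ritz
values and upper bounds for the $A$-norm of the error in CG}, Numer. Algorithms,
82 (2019), pp.~937--968.

\bibitem{sv96} G.~L.~G. Sleijpen and H.~A. van der Vorst, \emph{Reliable updated
residuals in hybrid Bi-CG methods}, Computing, 56 (1996), pp.~141--163.

\bibitem{st02} Z.~Strako\v s and P.~Tich\'y, \emph{On error estimation in the
conjugate gradient method and why it works in finite precision computations},
Electron. Trans. Numer. Anal., 13 (2002), pp.~56--80.
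\end{thebibliography}

\end{document}
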